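\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Min}{\operatorname{Min}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\CSP}{\operatorname{CSP}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\SuppEnum}{\textnormal{\textsc{Support-Enum}}}
\newcommand{\CoatomEnum}{\textnormal{\textsc{Coatom-Enum}}}
\newcommand{\GroupEnum}{\textnormal{\textsc{Group-Enum}}}
\newcommand{\OutputP}{\mathsf{OutputP}}
\newcommand{\IncP}{\mathsf{IncP}}
\newcommand{\PP}{\mathsf{P}}
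\newcommand{\NP}{\mathsf{NP}}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}

\title{Coatom and Minimal-Support Enumeration in Constraint Languages:
A Finite-Domain Dichotomy for Boolean and Conservative Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coatoms of hypergraph Horn functions, minimal transversals, and circuits of binary matroids are all described by inclusion-minimal supports of solutions to a system of constraints. We classify the finite constraint languages for which such supports can be enumerated in output-polynomial time. Supports are taken on visible variables with values in a set $A$, and hidden variables range over an arbitrary finite domain. We assume that the language contains $A$ and its subsets of size one and two as unary relations.

Our main result is that enumeration is either possible in incremental polynomial time or not in $\OutputP$ unless $\PP=\NP$, according to a decidable criterion. For Boolean visible variables, and for all conservative languages, the hard cases are exactly those in which satisfiability is $\NP$-complete or the language defines positive clauses of every length. All the other cases are solved by one algorithm, which reduces them in a bounded number of rounds to circuit enumeration in binary matroids.

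We obtain two further dichotomies that need no assumption on unary relations. The first covers coatom enumeration for every finite Boolean language without hidden variables. The second covers maximal satisfiable families of constraint groups for every finite language over a finite domain, and its lower bound holds for groups of size two.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A hypergraph $\mathcal H$ on $V$ defines a hypergraph Horn function \cite{BBM}, in which each element of a hyperedge is implied by the remaining ones. The complements of its coatoms are the minimal nonempty sets that meet no hyperedge in exactly one element. For hyperedges of sizes two and three, this condition is expressed by Boolean equality and by the relation
\[
 S_{023}=\{000,011,101,110,111\}.
\]
Zhu \cite{Zhu} proved that these coatoms cannot be enumerated in output-polynomial time unless $\PP=\NP$. If the tuple $111$ is deleted from $S_{023}$, the minimal nonzero solutions become the circuits of a binary matroid, and they can be enumerated in incremental polynomial time \cite{Seymour}.

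In this paper we determine which properties of the relations account for this difference. We fix a finite set $\Gamma$ of relations on a finite domain $D$. An instance is a system of constraints from $\Gamma$ in which some variables are declared visible and receive default values. The support of a solution is the set of visible variables that differ from their defaults, and the task is to list the inclusion-minimal supports. With Boolean visible variables and default $0$, these are the minimal members of a set family described with the help of auxiliary variables. When all variables are visible, they are the minimal sets of entries that must be changed to repair a given assignment.

Several Boolean cases are well understood. Kavvadias, Sideri, and Stavropoulos \cite{KSS} studied maximal models for the classes of Schaefer's theorem. They gave an output-polynomial algorithm for $2$-CNFs and proved hardness for Horn CNFs. The affine case amounts to listing the circuits through a given element of a matroid \cite{KBEGM}. Positive clauses of bounded length give minimal transversals of bounded-rank hypergraphs, which admit incremental polynomial time \cite{EiterGottlob}. Positive clauses of unbounded length give general hypergraph dualization. That problem has an output-quasipolynomial algorithm \cite{FK} and, by recent work, a quasipolynomial lower bound under the exponential time hypothesis \cite{KKW}. Monotone formulas of depth three are hard \cite{GK}, as are maximal satisfiable subformulas of Horn CNFs \cite{DJM}.

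Over larger domains, the complexity of satisfiability was classified by Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk}. Enumeration of all solutions, classified for Boolean languages in \cite{CreignouHebrard}, has been studied over larger domains in \cite{Schnoor,BDGM}. These results do not decide our problem, because an instance with exponentially many solutions may have very few minimal supports. We are not aware of an earlier classification of minimal-support enumeration beyond the two-element domain.

Our main theorem, Theorem~\ref{thm:main}, gives such a classification whenever $\Gamma$ contains the set $A$ of visible values and its one- and two-element subsets. This includes every \emph{conservative} language, that is, every language containing all unary relations. It also includes Boolean visible variables combined with arbitrary constraints on the hidden ones. There are three sources of hardness. Satisfiability may be $\NP$-complete. The language may define, on a default $z$ and another value $d$, the positive clause
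\begin{equation}\label{eq:clause}
 \{z,d\}^k\setminus\{(z,\ldots,z)\}
\end{equation}
for every $k$. Finally, it may have a \emph{fork}, which lets one variable control two independent parity equations. In the absence of all three, the minimal supports can be listed in incremental polynomial time. For conservative languages and for Boolean visible variables, the first two conditions already cover all hard cases.

In particular, the intermediate status of hypergraph dualization has no counterpart among these languages. If a finite language defines all the clauses \eqref{eq:clause}, with no bound on the size of the definitions, then it is $\NP$-hard to decide whether a list of minimal supports is incomplete. Such a language need not define any Horn clause with two premises, so the reductions of \cite{KSS,Zhu} do not apply. We instead use the absorption theorem of Barto and Bul\'in \cite{BartoBulin} to extract one relation of fixed size from the infinite family of clauses. Placing this relation on the arcs of a series-parallel network gives the lower bound.

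On the positive side, a single instance may combine parity equations with covering constraints, so that neither of the known algorithms applies to it. We show that this mixture disappears after a bounded number of rounds of a standard recursion. What remains is the family of circuits through an element of a binary matroid.

Two further classifications require no unary relations. Theorem~\ref{thm:boolean} treats all finite Boolean languages without hidden variables or constants. It refines the class-by-class results of \cite{KSS} and contains the lower bound of \cite{Zhu} for hyperedges of size two or three and frequency at most three. Theorem~\ref{thm:groups} treats the deletion of groups of constraints, for every finite language. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\caption{The classifications. In each setting, all other finite languages give problems outside $\OutputP$ unless $\PP=\NP$.}
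\label{tab:results}
\small
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Setting & Condition for incremental polynomial time\\
\midrule
Minimal supports; $\Gamma$ contains $A$ and its subsets of size one and two
 & satisfiability in $\PP$; on each pair $(z,d)$, some clause \eqref{eq:clause} is not definable; no fork\\[1mm]
Minimal supports; $\Gamma$ contains all nonempty subsets of $A$
 & satisfiability in $\PP$; on each pair $(z,d)$, some clause \eqref{eq:clause} is not definable\\[1mm]
Coatoms; any Boolean language, all variables visible
 & closure under $x\wedge y$, majority, $x\oplus y\oplus w$, or $x\vee(y\wedge w)$\\[1mm]
Deletion of constraint groups; any language
 & satisfiability in $\PP$; conflicts of bounded size\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:prelim} defines the problems and states the results that we use. Section~\ref{sec:hardness} constructs the hard instances. Section~\ref{sec:algorithm} gives the algorithm and proves the main theorem. Section~\ref{sec:consequences} treats coatoms and groups of constraints, and Section~\ref{sec:conclusion} describes the cases that remain open.

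\section{Preliminaries}\label{sec:prelim}

We first describe the monotone functions that underlie all our enumeration problems. We then recall the necessary facts about constraint languages and define the problems.

\subsection{Monotone functions and matroid ports}

Let $f\colon2^E\to\{0,1\}$ be monotone. Its minimal true sets are its \emph{minterms}, and their family is $\Min(f)$. A \emph{conflict} is a minimal set $T$ with $f(E\setminus T)=0$. A set is true if and only if it meets every conflict. For every conflict $T$ and every $x\in T$, some minterm meets $T$ exactly in $x$.

For disjoint $P,N\subseteq E$, the \emph{minor} $f/P\setminus N$ is the function $Y\mapsto f(Y\cup P)$ on $E\setminus(P\cup N)$. If $Y$ is a minterm of this minor, then every minterm $W\subseteq Y\cup P$ of $f$ satisfies $W\setminus P=Y$. Such a $W$ can be found greedily, and we call it a \emph{lift} of $Y$. Distinct minterms of a minor have distinct lifts.

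The function $f$ is a \emph{binary port} if there is a binary matroid on $E\cup\{*\}$ whose circuits through $*$ are the sets $Y\cup\{*\}$ with $Y\in\Min(f)$. Both constant functions are binary ports.

An algorithm runs in \emph{incremental polynomial time} if, for every $\ell$, it produces its first $\ell$ outputs, or all outputs and terminates if there are fewer, in time polynomial in $\ell$ and the input length. The corresponding class is $\IncP$. It is contained in $\OutputP$, where only the total time must be polynomial in the input and output lengths.

\begin{theorem}[\cite{Seymour,KBEGM,CoullardHellerstein}]\label{thm:ports}
The circuits of a binary matroid given by a matrix, and also its circuits through a prescribed element, can be enumerated in incremental polynomial time. Moreover, a matrix for a binary port can be computed in polynomial time from an evaluation oracle for the port.
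\end{theorem}

\subsection{Constraint languages and polymorphisms}

A \emph{language} $\Gamma$ is a finite set of nonempty relations on a finite set $D$. A constraint applies one of these relations to a tuple of variables, possibly with repetitions. The problem $\CSP(\Gamma)$ asks whether a set of constraints has a solution. It is in $\PP$ or $\NP$-complete, according to a decidable condition on $\Gamma$ \cite{Bulatov,Zhuk}.

An operation on $D$ acts on tuples coordinatewise. It is a \emph{polymorphism} if it preserves every relation of $\Gamma$. Thus polymorphisms map solutions to solutions. A nonempty relation is \emph{invariant} if all polymorphisms preserve it. This holds exactly when it is definable from $\Gamma$ by conjunction, equality, and existential quantification. The smallest invariant relation containing tuples $a_1,\ldots,a_k$ consists of the tuples $t(a_1,\ldots,a_k)$, where $t$ is a $k$-ary polymorphism. We say that these tuples \emph{generate} it. See \cite{BKW} for these facts. If $\Gamma$ contains all singletons, then every polymorphism is \emph{idempotent}, meaning that $t(x,\ldots,x)=x$.

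Let $B\subseteq C\subseteq D^j$ be invariant. We say that $B$ \emph{absorbs} $C$ if some polymorphism of arity at least two takes a value in $B$ whenever all its arguments lie in $C$ and at most one lies outside $B$. A \emph{J\'onsson chain} is a sequence $t_1,\ldots,t_n$ of ternary polymorphisms such that, for all $x,y\in D$,
\[
 t_1(x,x,y)=x,\qquad t_i(x,y,y)=t_{i+1}(x,x,y)\quad(i<n),\qquad t_n(x,y,y)=y.
\]

\begin{theorem}[Barto--Bul\'in \cite{BartoBulin}]\label{thm:bb}
Let $\Delta$ be a finite language on a finite set $W$ that contains all singletons, and let $B\subseteq W$ be invariant. If $\Delta$ has a J\'onsson chain with $t_i(B,W,B)\subseteq B$ for every $i$, then $B$ absorbs $W$.
\end{theorem}

\subsection{Computational problems and normalization}

Fix sets $\varnothing\ne Z\subseteq A\subseteq D$ with $|A|\ge2$. The \emph{pair condition} requires that $\Gamma$ contain $A$ and all its one- and two-element subsets as unary relations.

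\begin{problem}[\SuppEnum]
An instance $I$ consists of constraints from $\Gamma$, a set $E$ of \emph{visible} variables, and a \emph{default} $z_x\in Z$ for each $x\in E$. Visible variables range over $A$, and the other variables are \emph{hidden}. The support of a solution $s$ is
\[
 \supp(s)=\{x\in E:s(x)\ne z_x\}.
\]
Enumerate the inclusion-minimal supports of solutions.
\end{problem}

Put $f_I(Y)=1$ if some solution has its support inside $Y$. The outputs are the minterms of $f_I$.

\begin{problem}[\CoatomEnum]
For $A=\{0,1\}$ and $Z=\{0\}$, given an instance as above, enumerate the inclusion-minimal nonempty supports of solutions.
\end{problem}

Their complements are the coatoms, that is, the maximal proper members, of the family of zero sets of solutions.

\begin{problem}[\GroupEnum]
Fix $\Sigma\subseteq\Gamma$. An instance $I$ consists of \emph{hard} constraints from $\Gamma$ and a family $(G_x)_{x\in E}$ of groups of \emph{soft} constraints from $\Sigma$. Put $f_I(Y)=1$ if the hard constraints and the groups $G_x$ with $x\notin Y$ have a common solution. Enumerate the minterms of $f_I$.
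\end{problem}

The complements of these minterms are the maximal satisfiable families of groups.

The \emph{incremental problem} of an enumeration problem asks whether a given list of outputs omits an output. If it is $\NP$-hard, then enumeration is not in $\OutputP$ unless $\PP=\NP$. Indeed, it suffices to run an enumerator for the time that it would need if the list were complete.

The following standard reduction to a core allows us to use constants.

\begin{lemma}\label{lem:core}
Let $e$ be a unary polymorphism with $e\circ e=e$ whose image $D'$ is as small as possible. Let $\Gamma'$ consist of the restrictions of the relations of $\Gamma$ to $D'$ and all singletons of $D'$. Instances of \GroupEnum\ over either language can be converted in polynomial time into instances over the other with the same function $f_I$. Under the pair condition, the same holds for \SuppEnum, with the same supports, and the polymorphisms of the two languages induce the same operations on $A$.
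\end{lemma}

\begin{proof}
Under the pair condition, every unary polymorphism fixes $A$ pointwise. Applying $e$ to an assignment therefore preserves its visible values, as well as every satisfied constraint. This converts instances over $\Gamma$.

For the converse, add a hidden variable $v_a$ for each $a\in D'$. Impose all constraints from $\Gamma$ that the assignment $v_a\mapsto a$ satisfies, and identify each hidden variable fixed to $a$ with $v_a$. A visible variable can be fixed to a value in $A$ directly, and fixing it outside $A$ gives an unsatisfiable instance. If $s$ is a solution, the minimality of $D'$ makes $\alpha\colon a\mapsto e(s(v_a))$ an automorphism of the restricted relations. Then $\alpha^{-1}\circ e\circ s$ respects the constants and preserves every satisfied constraint and visible value.

Finally, a polymorphism $t$ of $\Gamma'$ extends to $t(e(x_1),\ldots,e(x_k))$. A polymorphism $t$ of $\Gamma$ gives the polymorphism $\beta^{-1}\circ e\circ t$ of $\Gamma'$, where $\beta(a)=e(t(a,\ldots,a))$. Neither step changes the operation on $A$.
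\end{proof}

Except in Section~\ref{sec:boolean}, we assume in proofs that $\Gamma$ contains all singletons. Any fixed invariant relation may then be used in a reduction, by inserting its definition with fresh hidden variables. Equalities in the definitions are removed by identifying variables. In the relations used below, a visible coordinate is never identically equal to another coordinate, so distinct visible variables are never identified.

\section{Representing cut networks by constraints}\label{sec:hardness}

Apart from $\NP$-complete satisfiability, our lower bounds with hidden variables come from one family of monotone functions. We describe it by networks and then find relations that can be placed on their arcs.

\subsection{A hard family of networks}

The construction combines the forbidden-pairs reduction of \cite{GMO} with the idea, used in \cite{GK}, of making the forbidden pairs themselves minterms.

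Let $\varphi$ be a CNF with at least three clauses, none of them empty or tautological, in which every variable occurs with both signs. Satisfiability remains $\NP$-complete for such formulas. For every ordered pair $(o,o')$ of complementary literal occurrences, introduce an element $x_{o,o'}$. Let $E$ be the set of these elements, and put
\[
 F_1=\bigvee_{\{o,o'\}}(x_{o,o'}\wedge x_{o',o}),\qquad
 F_2=\bigwedge_{K\in\varphi}\ \bigvee_{o\in K}\ \bigwedge_{o'}x_{o,o'},\qquad
 f_\varphi=F_1\vee F_2 .
\]
Here $o'$ always ranges over the occurrences complementary to $o$.

\begin{lemma}\label{lem:formula}
Every pair $\{x_{o,o'},x_{o',o}\}$ is a minterm of $f_\varphi$. There is a further minterm if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Every true set of $F_2$ has at least three elements, so the pairs are minterms. A further minterm exists exactly when some true set of $F_2$ contains no pair. This means that one occurrence can be chosen in each clause with no two of them complementary.
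\end{proof}

Build a directed series-parallel network $\mathcal N_\varphi$ from the formula $F_1\vee F_2$. An occurrence of $x\in E$ becomes an arc of color $x$, a disjunction becomes a series composition, and a conjunction becomes a parallel composition. The network has two halves, corresponding to $F_1$ and $F_2$, and each color appears once in each half.

\begin{lemma}\label{lem:network}
Let $Y\subseteq E$. If $f_\varphi(Y)=0$, then some directed source--sink path uses no color of $Y$. If $f_\varphi(Y)=1$, then there is a vertex set $U$ containing the source but not the sink such that no arc enters $U$, and all arcs leaving $U$ lie in the same half and have colors in $Y$.
\end{lemma}

\begin{proof}
Use induction on the formula. For a false disjunction, concatenate the paths of its parts. For a false conjunction, take the path of a false part. For a true conjunction, take the union of the sets $U$ of its parts. For a true disjunction, take the set $U$ of one true part together with all vertices of the preceding parts. At the outermost disjunction, this selects one half.
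\end{proof}

\subsection{Transition relations}

Let $H$ be the set of binary polymorphisms, regarded as tuples in $D^{D^2}$. It is generated by the first and second projections, which we denote by $a$ and $c$. We view an invariant relation $R\subseteq C\times H\times H$ as a directed graph on the \emph{states} $H$, in which $(y,h,h')$ is an arc from $h$ to $h'$ with label $y$. A \emph{$B$-walk} is a directed walk whose labels all belong to $B$. Polymorphisms can be applied step by step to walks of equal length.

The next lemma is a relative form of Theorem~\ref{thm:bb}. The passage from individual triples to a single chain follows the treatment of J\'onsson absorption in \cite{BartoKazda,BartoBulin}.

\begin{lemma}\label{lem:transition}
Let $B\subseteq C\subseteq D^j$ be invariant. Then $B$ fails to absorb $C$ if and only if there are $b,b'\in B$ and $d\in C$ such that the relation generated by
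\[
 (b,a,a),\qquad(d,a,c),\qquad(b',c,c)
\]
has no $B$-walk from $a$ to $c$. In particular, absorption is decidable.
\end{lemma}

\begin{proof}
A ternary polymorphism $t$ produces an arc from $t(x,x,y)$ to $t(x,y,y)$ with label $t(b,d,b')$. Hence a $B$-walk from $a$ to $c$ is the same as a J\'onsson chain all of whose members send $(b,d,b')$ into $B$. Call such a chain \emph{good} for the triple. If $t$ witnesses absorption, then the operations $t(x,\ldots,x,y,w,\ldots,w)$, with $y$ moving from the last position to the first, form a chain that is good for every triple in $B\times C\times B$.

Conversely, suppose that every triple has a good chain. We first construct one chain that is good for all of them. Let $(t_i)$ be good for some set of triples, and let $(b,d,b')$ be another triple. For each $i$, choose a chain $(r_k)$ that is good for
\[
 \bigl(t_i(b,b,b'),\,t_i(b,d,b'),\,t_i(b,b',b')\bigr)\in B\times C\times B .
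\]
Replace $t_i$ by the sequence of operations
\[
 r_k\bigl(t_i(x,x,w),\,t_i(x,y,w),\,t_i(x,w,w)\bigr).
\]
This sequence leads from $t_i(x,x,w)$ to $t_i(x,w,w)$, so the result is again a J\'onsson chain. It is good for the new triple by construction. It remains good for the earlier triples, since for these all three arguments of $r_k$ lie in $B$.

Now put $W=C\times D\subseteq D^{j+1}$. Let $\Delta$ be the finite language on $W$ consisting of all singletons, the relations $\{(u,v)\in W^2:u_i=v_{j+1}\}$ for $1\le i\le j+1$, and the relations of $\Gamma$ applied to last coordinates. The binary relations force every polymorphism of $\Delta$ to apply one operation on $D$ to all $j+1$ coordinates. The polymorphisms of $\Delta$ are therefore exactly those of $\Gamma$, acting coordinatewise. By Theorem~\ref{thm:bb} and the chain just constructed, $B\times D$ absorbs $W$. The same operation shows that $B$ absorbs $C$.
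\end{proof}

\subsection{Wide types and forks}

From here to the end of Section~\ref{sec:algorithm}, we assume the pair condition. A \emph{type} is a pair $p=(z,d)$ with $z\in Z$ and $d\in A\setminus\{z\}$. When the type is understood, we write $0$ for $z$ and $1$ for $d$. Every polymorphism $t$ then induces an idempotent Boolean operation $t^p$. Let $\OR_k^p$ denote the relation \eqref{eq:clause}.

\begin{definition}\label{def:types}
A type $p=(z,d)$ is \emph{wide} if $\OR_k^p$ is invariant for every $k$. It is \emph{absorbing} if $\{z\}$ absorbs $\{z,d\}$. It is \emph{affine} if the operations $t^p$ are exactly the sums modulo two of an odd number of variables.

A \emph{fork} is a triple $(z,d,d')$ such that $p=(z,d)$ is an affine type, $d'\in A$, and $t^p$ is the first projection for every ternary polymorphism $t$ with $t(z,d,d')=z$.
\end{definition}

The operations $t^p$ form a clone, so Post's classification applies to them.

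\begin{lemma}[Post \cite{Post}]\label{lem:post}
Every type is exactly one of wide, absorbing, and affine. For a wide type $p$, either every $t^p$ is monotone or some $t^p$ equals $x\vee(y\wedge\neg w)$. For an absorbing type $p$, some $t^p$ equals $x\wedge y$, majority, or $x\vee(y\wedge w)$.
\end{lemma}

In the notation of \cite{BCRV}, the wide case consists of the clones $\mathrm I_2$, $\mathrm V_2$, $\mathrm S_{00}$, and $\mathrm S_{02}$, and the affine case is $\mathrm L_2$. Every other idempotent clone contains conjunction, majority, or some $\mathrm S_{00}^k$. The last clone contains both $x\vee(y\wedge w)$ and a near-unanimity operation.

The relation of Lemma~\ref{lem:transition} may force a change of state whenever its label is $1$. In order to use one visible variable on two arcs, we need to remove this restriction.

\begin{lemma}\label{lem:switch}
For every wide type there are an invariant relation $R'\subseteq\{0,1\}\times H\times H$ and states $a',c'$ such that $R'$ has no $0$-walk from $a'$ to $c'$ and contains
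\[
 (0,a',a'),\quad(1,a',a'),\quad(1,a',c'),\quad(0,c',c'),\quad(1,c',c').
\]
\end{lemma}

\begin{proof}
Let $p$ be wide. It is not absorbing, so by Lemma~\ref{lem:transition} the relation $R$ generated by $(0,a,a)$, $(1,a,c)$, and $(0,c,c)$ has no $0$-walk from $a$ to $c$. Since $a$ and $c$ generate $H$, every state has a loop labeled $0$.

If every $t^p$ is monotone, the order on $\{0,1\}$ is invariant. We may then take $a'=a$, $c'=c$, and
\[
 R'=\{(y,h,h'):(y',h,h')\in R\text{ for some }y'\le y\}.
\]

Otherwise, choose $t$ with $t^p=x\vee(y\wedge\neg w)$. Then $t^p(x,y,x)=x\vee y$, so disjunctions of all arities are induced by polymorphisms. For $1\le i\le|H|$, consider the walk of length $|H|$ that moves from $a$ to $c$ in step $i$ and uses $0$-loops otherwise. Applying a polymorphism that induces disjunction to these walks gives a $1$-walk of length $|H|$ from $a$ to $c$. Some state $b$ is repeated on it. We obtain $1$-walks $\alpha$ from $a$ to $b$ and $\gamma$ from $b$ to $c$, and a closed $1$-walk $\beta$ at $b$ of some length $L\ge1$.

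Put $a'=t(a,b,b)$ and $c'=t(c,b,b)$. Write $\bar h$ for a walk of the required length that repeats the $0$-loop at $h$. Since $t^p(0,1,1)=0$, the walk $t(\bar a,\alpha,\alpha)$ is a $0$-walk from $a$ to $a'$, and $t(\bar c,\gamma,\gamma)$ is a $0$-walk from $c'$ to $c$. Hence $R$ has no $0$-walk from $a'$ to $c'$.

Let $R'$ contain $(y,h,h')$ when $R$ has a walk of length $L$ from $h$ to $h'$ with all labels equal to $y$. This relation is invariant, contains all $0$-loops, and has no $0$-walk from $a'$ to $c'$. For each $(h,h')\in\{(a,a),(a,c),(c,c)\}$, choose any walk $\omega$ of length $L$ from $h$ to $h'$ in $R$. Since $t^p(x,1,0)=1$, the walk $t(\omega,\beta,\bar b)$ is a $1$-walk from $t(h,b,b)$ to $t(h',b,b)$. This supplies the three triples with label $1$.
\end{proof}

\begin{proposition}\label{prop:hard}
If $\Gamma$ has a wide type or a fork, then from $\varphi$ one can construct in polynomial time an instance $I$ of \SuppEnum\ with $f_I=f_\varphi$.
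\end{proposition}

\begin{proof}
The visible variables are the colors of $\mathcal N_\varphi$, and their default is the value $z$ of the type or fork.

Suppose first that there is a wide type. Give each vertex $v$ a tuple $h_v$ of hidden variables. Fix the source to $a'$ and the sink to $c'$, and impose $R'(x,h_u,h_v)$ for each arc $(u,v)$ of color $x$. If $f_\varphi(Y)=0$, a solution with support inside $Y$ would turn the path of Lemma~\ref{lem:network} into a $0$-walk from $a'$ to $c'$, which is impossible. If $f_\varphi(Y)=1$, assign $a'$ to the set $U$ of that lemma and $c'$ to all other vertices, and give the value $1$ exactly to the colors in $Y$. This is a solution by Lemma~\ref{lem:switch}.

Suppose next that $(z,d,d')$ is a fork, and let $p=(z,d)$. Let $Q\subseteq A\times\{0,1\}^2$ be generated by $(z,0,0)$, $(d,1,0)$, and $(d',0,1)$. By the definition of a fork, $(z,0,0)$ is its only tuple with first entry $z$. Give each vertex $v$ a hidden bit $h_v$, fixed to $0$ at the source and to $1$ at the sink. Give each arc $(u,v)$ a hidden bit equal to $h_u\oplus h_v$. These parity constraints are invariant because $p$ is affine. For each color $x$, impose $Q(x,y_1,y_2)$, where $y_i$ is the bit of its arc in the $i$th half.

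If $x$ has its default, both of its arcs have equal bits at their ends. Thus the path of Lemma~\ref{lem:network} excludes every support inside a false set $Y$. For a true set $Y$, put $h_v=0$ exactly on $U$. The arcs with bit $1$ lie in one half and have colors in $Y$. Each constraint $Q$ can therefore be satisfied by one of its three generators, and the resulting support lies in $Y$.
\end{proof}

\section{The enumeration algorithm and the dichotomy}\label{sec:algorithm}

We first give an algorithm for monotone functions whose minors of a certain form are binary ports. We then show that this property holds in the absence of wide types and forks.

\subsection{Functions of bounded port depth}

\begin{definition}
A monotone function $f$ has \emph{port depth at most $k$} if $g$ is a binary port whenever $v_1\vee\cdots\vee v_k\vee g$ is a minor of $f$, where $v_1,\ldots,v_k$ are distinct elements outside the ground set of $g$.
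\end{definition}

The recursion in the next proof is the element-by-element method of Lawler, Lenstra, and Rinnooy Kan \cite{LLR}, applied to a bounded depth as in algorithms for bounded-rank transversals.

\begin{lemma}\label{lem:algorithm}
For each fixed $k$, the minterms of a function of port depth at most $k$ can be enumerated in incremental polynomial time using an evaluation oracle.
\end{lemma}

\begin{proof}
We give a procedure that returns $\min\{\ell,|\Min(f)|\}$ distinct minterms in time polynomial in $\ell$ and $n=|E|$. Calling it for $\ell=1,2,\ldots$ and printing one new minterm each time proves the lemma. For $k=0$, the function is itself a binary port, and Theorem~\ref{thm:ports} applies.

Let $k\ge1$, write $E=\{e_1,\ldots,e_n\}$, and put $f_i=f/\{e_{i+1},\ldots,e_n\}$. We compute $\Min(f_0),\ldots,\Min(f_n)$ in turn. Whenever $\ell$ minterms of one minor have been found, we lift them to $f$ and return. Thus all completed lists have fewer than $\ell$ members.

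One evaluation determines $\Min(f_0)$. For $X\in\Min(f_{i-1})$, let $g_X=f_i/X\setminus\{e_i\}$. Since $f_i(X\cup\{e_i\})=1$, we have
\[
 f_i/X=e_i\vee g_X .
\]
If $v_1\vee\cdots\vee v_{k-1}\vee g$ is a minor of $g_X$, its disjunction with $e_i$ is therefore a minor of $f$. Hence $g_X$ has port depth at most $k-1$, and we compute its minterms recursively with the same bound $\ell$.

A minterm of $f_i$ containing $e_i$ has the form $X\cup\{e_i\}$ with $X\in\Min(f_{i-1})$. A minterm $W$ of $f_i$ avoiding $e_i$ contains some such $X$, and then $W\setminus X\in\Min(g_X)$. We obtain at most $\ell^2$ candidates, from which the oracle selects $\Min(f_i)$. There are at most $n\ell$ recursive calls, and the recursion has depth $k$.
\end{proof}

\subsection{Minors of support functions}

Write $p\equiv q$ if $t^p=t^q$ for every polymorphism $t$.

\begin{lemma}\label{lem:separate}
Suppose that no type is wide. If $p$ is affine and $q\not\equiv p$, then there is a binary polymorphism $r$ such that $r^p$ is the second projection and $r^q(0,1)=0$.
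\end{lemma}

\begin{proof}
Consider the relation generated by $(0,0)$ and $(1,1)$, with first coordinate of type $p$ and second coordinate of type $q$. Since $p\not\equiv q$, it contains a third tuple. If it omitted $(1,0)$, it would equal $\{(y,x):y\le x\}$. Parity relations of type $p$ are invariant, so the formula
\[
 \exists y_1\cdots\exists y_k\ \Bigl(y_1\oplus\cdots\oplus y_k=1\ \wedge\ \bigwedge_i y_i\le x_i\Bigr)
\]
would define $\OR_k^q$ for every $k$, and $q$ would be wide. Thus some binary polymorphism has $r^p(0,1)=1$ and $r^q(0,1)=0$. As $p$ is affine, $r^p$ is a projection, necessarily the second.
\end{proof}

\begin{proposition}\label{prop:depth}
If $\Gamma$ has no wide type and no fork, then there is a constant $k$ such that every instance $I$ of \SuppEnum\ has a function $f_I$ of port depth at most $k$.
\end{proposition}

\begin{proof}
Choose a witnessing polymorphism for each absorbing type, and let $k_0\ge1$ bound their arities. Let $k$ be $k_0$ times the number of types.

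Every minor $f_I/P\setminus N$ is again the function of an instance: restrict the variables of $P$ to $A$, fix those of $N$ to their defaults, and hide both sets. We may therefore assume that
\[
 f_I=v_1\vee\cdots\vee v_k\vee g .
\]
Put $V=\{v_1,\ldots,v_k\}$. We may also assume that $g$ is not constant. Then no solution has empty support, and for each $i$ there is a solution $u_i$ with support $\{v_i\}$. For a solution $s$ and $x\in\supp(s)$, we call $(z_x,s(x))$ the type of $s$ at $x$.

Suppose that every $u_i$ has an absorbing type at $v_i$. Then some type occurs at least $k_0$ times. Applying its witnessing polymorphism to distinct solutions $u_i$ of that type gives a solution with empty support, a contradiction. By Lemma~\ref{lem:post}, some $u=u_i$ consequently has an affine type $p$ at $v=v_i$.

Call a solution \emph{minimal} if its support is a minterm of $g$. Such a support is disjoint from $V$. We establish three claims.

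\smallskip\noindent\emph{Claim 1. Every type of a minimal solution is equivalent to $p$.}

Suppose that a minimal solution $s$ has a type $q\not\equiv p$ at $x$. Take $r$ from Lemma~\ref{lem:separate}. The solution $r(u,s)$ has the default at $v$, because $r^p(1,0)=0$. It has the default at $x$, because $r^q(0,1)=0$. It also has the default wherever both $u$ and $s$ do. Its support is therefore a proper subset of $\supp(s)$, which is impossible.

\smallskip\noindent\emph{Claim 2. Let $s,s'$ be minimal solutions, and let $x\in\supp(s)\cap\supp(s')$. There is a ternary polymorphism $t$ such that $t(z_x,s(x),s'(x))=z_x$ and $t^p$ is the sum of its three arguments.}

By Claim~1, the type of $s$ at $x$ is equivalent to $p$. Since $(z_x,s(x),s'(x))$ is not a fork, there is a polymorphism $t$ with the required value for which $t^p$ is not the first projection.

Suppose that $t^p$ is the second projection, and consider the solution $t(u,s,s')$. It has the default on $V$ and at $x$. At a visible variable $y\notin V\cup\supp(s)$, its value is $t(z_y,z_y,s'(y))$. This equals $z_y$, since $s'(y)$ is either the default or has a type equivalent to $p$. The support is thus a proper subset of $\supp(s)$, a contradiction. In the same way, the third projection contradicts the minimality of $s'$. The sum of all three arguments is the only remaining possibility.

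\smallskip\noindent\emph{Claim 3. Every minterm of $g$ meets every conflict of $g$ in an odd number of elements.}

Let $s$ be a minimal solution, let $T$ be a conflict, and write $\supp(s)\cap T=\{x_1,\ldots,x_m\}$. For each $i$, choose a minimal solution $s_i$ whose support meets $T$ exactly in $x_i$. Let $t_i$ be given by Claim~2 for $s$, $s_i$, and $x_i$. Define solutions
\[
 w_0=s,\qquad w_i=t_i(u,w_{i-1},s_i).
\]
We show by induction that $w_i$ has the default at $x_1,\ldots,x_i$ and agrees with $s$ on the rest of $T$. At $x_i$, this follows from the choice of $t_i$. At any other $y\in T$, we have $w_i(y)=t_i(z_y,w_{i-1}(y),z_y)=w_{i-1}(y)$, because the middle argument is the default or has a type equivalent to $p$.

Every $w_i$ has the default on $V\setminus\{v\}$. At $v$ we have $w_i(v)=1\oplus w_{i-1}(v)\oplus0$, so $w_m(v)$ is the parity of $m$. If $m$ were even, the support of $w_m$ would be a true set of $g$ disjoint from $T$. This proves Claim~3.

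\smallskip
We finish with the usual argument for binary clutters \cite{Lehman}. Consider the binary matroid whose cycle space is spanned by the sets $X\cup\{*\}$ with $X\in\Min(g)$. Each cycle through $*$ has the form $Y\cup\{*\}$, where $Y$ is a symmetric difference of an odd number of minterms. By Claim~3, $Y$ meets every conflict and is therefore true. The minimal such sets $Y$ are thus exactly the minterms of $g$. Since the minimal cycles through $*$ are the circuits through $*$, the function $g$ is a binary port.
\end{proof}

\subsection{The dichotomy theorem}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite language on a finite set $D$. Let $\varnothing\ne Z\subseteq A\subseteq D$ with $|A|\ge2$, and assume the pair condition.
\begin{enumerate}
\item If $\CSP(\Gamma)\in\PP$ and $\Gamma$ has no wide type and no fork, then \SuppEnum\ is in $\IncP$.
\item If $\CSP(\Gamma)$ is $\NP$-complete, or $\Gamma$ has a wide type or a fork, then the incremental problem is $\NP$-hard. Hence \SuppEnum\ is not in $\OutputP$ unless $\PP=\NP$.
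\end{enumerate}
One of the two cases always applies, and an applicable case can be computed from $\Gamma$, $A$, and $Z$.
\end{theorem}

\begin{proof}
In the first case, $f_I(Y)$ is evaluated by fixing the visible variables outside $Y$ to their defaults and testing satisfiability. Proposition~\ref{prop:depth} and Lemma~\ref{lem:algorithm} give the algorithm.

An instance without visible variables has an output exactly when it is satisfiable. This proves the second statement when $\CSP(\Gamma)$ is $\NP$-complete. For a wide type or a fork, apply Proposition~\ref{prop:hard} and list the pairs of Lemma~\ref{lem:formula}.

The cases are exhaustive by the theorem of Bulatov and Zhuk. A wide type does not admit the ternary sum, which fails to preserve $\OR_2^p$. By Lemma~\ref{lem:post}, a type is therefore wide exactly when it is not absorbing and no polymorphism induces that sum. By Lemma~\ref{lem:transition}, both this condition and the existence of a fork can be checked from the finitely many ternary polymorphisms.
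\end{proof}

For conservative variables, the clauses alone determine the answer once satisfiability is tractable.

\begin{corollary}\label{cor:conservative}
Suppose that $\Gamma$ contains all nonempty subsets of $A$. If $\CSP(\Gamma)\in\PP$ and no type is wide, then \SuppEnum\ is in $\IncP$. Otherwise it is not in $\OutputP$ unless $\PP=\NP$.
\end{corollary}

\begin{proof}
It suffices to exclude forks when no type is wide. Let $p=(z,d)$ be affine and $d'\in A$. In each of the following cases we give a polymorphism $t$ with $t(z,d,d')=z$ for which $t^p$ is not the first projection.

If $d'=z$, take the third projection. If $q=(z,d')$ is not equivalent to $p$, take $t(x,y,w)=r(x,w)$ with $r$ from Lemma~\ref{lem:separate}. Otherwise, let $m$ induce the ternary sum on $p$, and hence on $q$. By assumption, $m(z,d,d')$ is one of $z,d,d'$. In these three cases take, respectively,
\[
 m(x,y,w),\qquad m\bigl(x,y,m(x,y,w)\bigr),\qquad m\bigl(x,w,m(x,y,w)\bigr).
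\]
They induce on $p$ the ternary sum, the third projection, and the second projection.
\end{proof}

Forks cannot be omitted from Theorem~\ref{thm:main}. Let $A=D=\mathbb F_2^2$ and $Z=\{0\}$, and let $\Gamma$ contain all cosets of subgroups of $D^j$ for $j\le3$. The pair condition holds, and the polymorphisms are the sums of an odd number of variables. Satisfiability is in $\PP$ and every type is affine, but $0$ and any two distinct nonzero vectors form a fork.

The tractable case includes languages that mix the two classical problems. On $A=D=\{0,1,2\}$ with default $0$, take all nonempty unary relations, the two ternary parity relations modulo two, and the relation $\{(1,1),(0,2),(2,0),(2,2)\}$. This language expresses both circuits through an element and vertex covers, and its constraints may share variables. Let $m(x,y,w)$ be $1$ when $x+y+w$ is odd, and otherwise the majority among the even arguments. This is a symmetric idempotent polymorphism, so satisfiability is in $\PP$ \cite{Bulatov,Zhuk}. It induces the ternary sum on $\{0,1\}$ and majority on $\{0,2\}$. Thus no type is wide, and Corollary~\ref{cor:conservative} gives an $\IncP$ algorithm.

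\section{Coatoms and groups of constraints}\label{sec:consequences}

We now return to coatoms, first with hidden variables and then without them. The final subsection treats groups of constraints.

\subsection{Coatoms with hidden variables}

\begin{corollary}\label{cor:coatoms}
Let $\Gamma$ be a finite language on a finite set $D\supseteq\{0,1\}$ that contains $\{0\}$, $\{1\}$, and $\{0,1\}$. If $\CSP(\Gamma)\in\PP$ and the Boolean clause $x_1\vee\cdots\vee x_k$ is not definable for some $k\ge1$, then \CoatomEnum\ is in $\IncP$. Otherwise it is not in $\OutputP$ unless $\PP=\NP$.
\end{corollary}

\begin{proof}
If no solution has empty support, \CoatomEnum\ and \SuppEnum\ have the same outputs. Adding a visible variable fixed to $1$ ensures this, so the lower bound follows from Corollary~\ref{cor:conservative}.

For the upper bound, it remains to consider instances that have a solution with empty support. If the type $(0,1)$ is absorbing, take the operation given by Lemma~\ref{lem:post}. If it is ternary, substitute that solution for its first argument. In every case we find that the supports are closed under intersection. Each minimal nonempty support is then the least support containing some variable. These at most $|E|$ candidates are found by satisfiability tests.

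If the type is affine, the supports form a binary linear space. For each $i$, search for a support whose first element is the $i$th visible variable. The supports found form a basis, and Theorem~\ref{thm:ports} enumerates the circuits.
\end{proof}

\subsection{Boolean languages without hidden variables}\label{sec:boolean}

Here $D=A=\{0,1\}$, $Z=\{0\}$, every variable is visible, and no constants are assumed. A language is \emph{$0$-valid} if each of its relations contains $\zero$, and \emph{$1$-valid} if each contains $\one$. The following lemma supplies gates whose outputs are monotone functions of their inputs. As in \cite{Zhu}, such outputs can be visible without creating new minimal solutions.

\begin{lemma}\label{lem:gates}
Suppose that $\Gamma$ is preserved by $x\vee y$ but not by $x\vee(y\wedge w)$. Let $\Psi$ be a conjunction of implications $x\to y$ and gates $x=y\vee w$, with a distinguished variable $r$. One can construct in polynomial time an instance over $\Gamma$ with one additional variable $o$ whose solutions, apart possibly from $\zero$ and $\one$, are exactly the solutions of $\Psi$ with $r=1$, extended by $o=0$. If $\Gamma$ is not $0$-valid, then $\zero$ is not a solution.
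\end{lemma}

\begin{proof}
Choose $R\in\Gamma$ and $\alpha,\beta,\gamma\in R$ with $\alpha\vee(\beta\wedge\gamma)\notin R$. Replacing $\beta$ and $\gamma$ by their joins with $\alpha$, we obtain $\alpha\le\beta\wedge\gamma\notin R$. If $\Gamma$ is $0$-valid, now replace $\alpha$ by $\zero$. Substitute $r,o,x,y,w$ in the positions of $R$ where $(\alpha,\beta,\gamma)$ has the pattern $111,000,011,010,001$, respectively.

For $r=1$ and $o=0$, the resulting constraint $G(x,y,w)$ accepts $000$, $110$, $101$, and $111$, and rejects $100$. If it accepts $010$, then $G(x,y,o)$ expresses $x\to y$. Otherwise $G(y,x,y)$ does. Adding $y\to x$ and $w\to x$ to $G(x,y,w)$ gives the gate $x=y\vee w$. Translate $\Psi$ in this way. It remains to control $o$ and $r$.

Suppose that some relation is not $1$-valid. Being closed under joins, it has a largest tuple. Substitute $r$ in the support of that tuple and $o$ elsewhere. This constraint forces $o=0$ and permits $r=1$.

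Suppose instead that $\Gamma$ is $1$-valid. The identity
\[
 \beta\wedge\gamma=\alpha\vee\neg\bigl((\alpha\vee\neg\beta)\vee(\alpha\vee\neg\gamma)\bigr)
\]
shows that some $\delta\in R$ with $\delta\ge\alpha$ has $\alpha\vee\neg\delta\notin R$. Substitute $r,x,o$ in the positions where $(\alpha,\delta)$ has the pattern $11,01,00$. For $r=1$, this constraint expresses $o\to x$. Impose it for every variable $x$ of $\Psi$.

If $\Gamma$ is not $0$-valid, take a relation omitting $\zero$, and substitute $r$ in the support of its largest tuple and $o$ elsewhere. This forces $r=1$ and permits $o=0$. If $\Gamma$ is $0$-valid, then $\alpha=\zero$, so the implications and gates above work for either value of $r$. In that case add $x\to r$ for every variable $x$ of $\Psi$. In both cases, every solution other than $\zero$ and $\one$ has $r=1$ and $o=0$.
\end{proof}

\begin{theorem}\label{thm:boolean}
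Let $\Gamma$ be a finite Boolean language, and consider instances in which all variables are visible. If $\Gamma$ is preserved by one of
\[
 x\wedge y,\qquad \operatorname{maj}(x,y,w),\qquad x\oplus y\oplus w,\qquad x\vee(y\wedge w),
\]
then \CoatomEnum\ is in $\IncP$. Otherwise it is not in $\OutputP$ unless $\PP=\NP$. The same classification holds for minimal solutions, except that $0$-valid languages are trivial. If $\Gamma$ contains equality, the lower bounds hold when every variable occurs at most three times.
\end{theorem}

\begin{proof}
The four operations are idempotent, so we may add the unary relations, and satisfiability is in $\PP$ \cite{Schaefer}. The first three operations show directly that the type $(0,1)$ is not wide. Relations preserved by the fourth are conjunctions of positive clauses, implications, and negative unit clauses \cite{CKZ}. If $k\ge2$ bounds their arity, they are preserved by the operation ``at least two of $k+1$ arguments are $1$'', so the type is absorbing. Corollaries~\ref{cor:conservative} and~\ref{cor:coatoms} give the algorithms.

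Assume now that none of the four operations preserves $\Gamma$. Suppose first that $x\vee y$ does not preserve it either. It is then $\NP$-complete to decide whether there is a solution other than $\zero$ and $\one$ \cite{CreignouHebrard}. This proves the lower bound for coatoms, since a negative instance has no output other than possibly $\one$. For minimal solutions, assume that $\Gamma$ is not $0$-valid. If it is not $1$-valid, satisfiability is $\NP$-complete \cite{Schaefer}. If it is $1$-valid, some constraint $R(x,\ldots,x)$ fixes $x$ to $1$. Fixing each variable in turn, an output-polynomial enumerator would again detect a solution other than $\zero$ and $\one$.

Suppose finally that $x\vee y$ preserves $\Gamma$. We use a variant of the construction in \cite{KSS}. Given a CNF $\varphi$ on $w_1,\ldots,w_n$, treat its literals $w_i,\bar w_i$ as separate variables, add variables $g,y_1,\ldots,y_n$, and impose
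\[
 \bigvee_i y_i,\qquad g\to y_i,\qquad y_i\to g\vee w_i,\qquad y_i\to g\vee\bar w_i,\qquad
 g\to\bigvee_{\lambda\in K}\lambda\quad(K\in\varphi).
\]
The triples $\{y_i,w_i,\bar w_i\}$ are minimal solutions, and every solution with $g=0$ contains one. A solution with $g=1$ consists of $g$, all $y_i$, and a set of literals meeting every clause. It contains no triple exactly when these literals are consistent. Thus a further minimal solution exists if and only if $\varphi$ is satisfiable.

Compute every disjunction by a chain of gates, and write the first clause as an implication from a new variable $r$. For $r=1$, each solution extends uniquely and monotonically to the gate outputs. Lemma~\ref{lem:gates} therefore gives an instance over $\Gamma$ whose minimal nonzero solutions correspond bijectively to the minimal solutions above. If $\Gamma$ is not $0$-valid, these are all its minimal solutions.

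For the last assertion, replace the occurrences of each variable by distinct copies joined in a path of equalities. This preserves the inclusion order of the solutions.
\end{proof}

None of the four operations preserves $S_{023}$. Taking $\Gamma=\{=,S_{023}\}$ recovers the lower bound of \cite{Zhu} for hyperedges of size two or three and frequency at most three.

\subsection{Groups of constraints}

The pair $(\Gamma,\Sigma)$ has \emph{bounded conflicts} if there is a constant $k$ such that every unsatisfiable system of hard and soft constraints has an unsatisfiable subsystem consisting of the hard constraints and at most $k$ soft ones.

\begin{theorem}\label{thm:groups}
Let $\Sigma\subseteq\Gamma$ be arbitrary finite languages on a finite domain. If $\CSP(\Gamma)\in\PP$ and $(\Gamma,\Sigma)$ has bounded conflicts, then \GroupEnum\ is in $\IncP$. Otherwise its incremental problem is $\NP$-hard, even when every group has at most two constraints. Having bounded conflicts is decidable.
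\end{theorem}

\begin{proof}
Normalize the language by Lemma~\ref{lem:core}, restricting $\Sigma$ accordingly. This preserves bounded conflicts, as is seen by taking groups of size one. If $\CSP(\Gamma)$ is $\NP$-complete, instances without groups give the lower bound.

Suppose that every $B\in\Sigma$, of arity $j$ say, absorbs $D^j$ through a polymorphism of arity $k_B$. Consider a minimal set of soft constraints that is inconsistent with the hard ones. If it contained $k_B$ constraints with relation $B$, we could take for each of them an assignment violating only that constraint. The absorbing polymorphism would combine these assignments into a solution. Hence conflicts are bounded by $k=\sum_Bk_B$.

Every conflict of $f_I$, and of each of its minors, then has at most $k$ elements. If $v_1\vee\cdots\vee v_{k+1}\vee g$ is a minor, $g$ has no conflict and is constantly true. Thus $f_I$ has port depth at most $k+1$, and Lemma~\ref{lem:algorithm} applies when $\CSP(\Gamma)\in\PP$.

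Suppose instead that some $B\in\Sigma$ does not absorb $D^j$. Let $R$ be the relation of Lemma~\ref{lem:transition}, generated by $(b,a,a)$, $(d,a,c)$, and $(b',c,c)$. Give each vertex $v$ of $\mathcal N_\varphi$ a state $h_v$, fixed to $a$ at the source and to $c$ at the sink. Give each arc $e=(u,v)$ a tuple $y_e$ of new variables, the hard constraint $R(y_e,h_u,h_v)$, and the soft constraint $B(y_e)$. The two soft constraints of color $x$ form the group $G_x$.

If $f_\varphi(Y)=0$, a solution satisfying the groups outside $Y$ would give a $B$-walk from $a$ to $c$. If $f_\varphi(Y)=1$, assign $a$ to the set $U$ of Lemma~\ref{lem:network} and $c$ elsewhere, and label every arc by the appropriate generator. Only groups in $Y$ can be violated. Hence $f_I=f_\varphi$, and Lemma~\ref{lem:formula} gives the lower bound.

The same construction on a directed path yields conflicts of arbitrary size. Bounded conflicts are thus equivalent to the absorption condition above, which is decidable by Lemma~\ref{lem:transition}.
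\end{proof}

Without hard constraints, the criterion becomes \emph{finite duality}: every unsatisfiable instance of $\CSP(\Gamma)$ has an unsatisfiable subinstance of bounded size.

\begin{corollary}
Let $\Gamma$ be a finite language. If $\CSP(\Gamma)$ has finite duality, then the maximal satisfiable subfamilies of a family of groups of constraints from $\Gamma$, with groups of any size, can be enumerated in incremental polynomial time. Otherwise this problem is not in $\OutputP$ unless $\PP=\NP$.
\end{corollary}

\begin{proof}
Finite duality is equivalent to bounded conflicts for $(\Gamma,\Gamma)$, and it gives $\CSP(\Gamma)\in\PP$ by inspection of all small subinstances. If it fails, take the instance with $f_I=f_\varphi$ from the preceding proof and move its hard constraints into every group. This does not change $f_I(Y)$ for $Y\ne E$, and $f_I(E)=1$ in both instances.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

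Under the pair condition, minimal-support enumeration for a finite language is either in $\IncP$ or has an $\NP$-hard incremental problem. The tractable cases reduce to binary matroid ports by a recursion of bounded depth. Every other language has $\NP$-complete satisfiability or represents one fixed family of cut networks. For Boolean visible variables, the hardness of coatom enumeration in hypergraph Horn functions is thus an instance of a general fact: a finite language with constants that defines positive clauses of all lengths is hard.

Two settings are not classified here. The first is \SuppEnum\ without the pair condition. A concrete example is given by linear equations over $\mathbb Z_6$, where a support must contain supports of solutions modulo both two and three. The second is \GroupEnum\ with groups of size one. There the criterion of Theorem~\ref{thm:groups} does not carry over, since single linear equations over $\mathbb F_2$ have unbounded conflicts and yet define binary ports. Our algorithm also stores its intermediate lists, and we make no claim of polynomial delay or polynomial space.

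\end{document}
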